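# A CENTRAL LIMIT THEOREM AT EVERY DENSITY FOR THE ISING PERCEPTRON WITH A LIPSCHITZ POTENTIAL

Claude

*Autonomous unpublished manuscript*

We consider the Ising perceptron with Gaussian patterns and a fixed Lipschitz potential. At every density of patterns, we show that the logarithm of the partition function, centered at its mean and divided by $N^{1/2}$, has a Gaussian limit, possibly degenerate. Replica symmetry is not assumed. The proof relies on the recent variational formula for the free energy, and the variance is explicit in terms of a minimizer. It is positive for every nonconstant monotone potential. Whenever it is positive, we also obtain the moderate deviations.

**1. Introduction.** Let $\Sigma_N=\{-1,1\}^N$, fix $\alpha>0$ and set $M=\lfloor\alpha N\rfloor$. Given independent standard Gaussian vectors $g_1,\dots,g_M$ in $\mathbb R^N$ (the patterns) and a function $u:\mathbb R\to\mathbb R$ (the potential), the perceptron model has Hamiltonian

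$$-H_N(\sigma)=\sum_{k\le M}u(S_k(\sigma)),\qquad S_k(\sigma)=N^{-1/2}g_k\cdot\sigma .$$

We study the fluctuations of

$$F_N=\log Z_N,\qquad Z_N=2^{-N}\sum_{\sigma\in\Sigma_N}e^{-H_N(\sigma)} .$$

Tindel [24] extended the stochastic calculus method of Comets and Neveu [12] to treat this question for two models: the Sherrington–Kirkpatrick (SK) model with external field at high temperature (see also [14]), and the perceptron. For the first model, Chen, Dey and Panchenko [9] have since proved the central limit theorem (CLT) at all temperatures. For the second, Theorem 3.2 of [24] concerns bounded potentials with six controlled derivatives, and requires $K\alpha e^{K\|u\|_\infty}\le1$ for a large constant $K$. This condition makes the overlap concentrate [22].

Later fluctuation results for the Ising perceptron also lie in replica symmetric regimes. Abbe, Li and Sly [1] treated the symmetric perceptron. Du, Gong, Huang and Li [13] treated even potentials in the second moment region and on its critical boundary. Choo and Lee [11] studied bipartite models at high temperature. On the other hand, the limit of $F_N/N$ is now known at every density [18]; see [7] for an account of related formulas.

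Our aim is to prove the CLT for every $\alpha>0$ and every fixed Lipschitz potential, bounded or not. In fact we show that, for an explicit $\tau^2\ge0$ and every sequence of nonzero numbers $\lambda_N\to0$,

$$\frac1{N\lambda_N^2}\log\mathbf E\,e^{\lambda_N(F_N-\mathbf EF_N)}\longrightarrow\frac{\tau^2}2. \tag{1}$$

This covers, at all temperatures, the logistic loss and the bipartite SK model with an external field on one layer. At small density it also corrects the variance printed in [24]. Discontinuous potentials and hard constraints are not covered.

Set $\Lambda_N(\lambda)=(N\lambda)^{-1}\log\mathbf EZ_N^\lambda$ and $\mathcal P=\lim\mathbf EF_N/N$. The strategy has three parts.

(i) We show that $\limsup_N\Lambda_N(\lambda)\le\mathcal P+\lambda\tau^2/2+o(\lambda)$ along a sequence $\lambda\downarrow0$. Here we follow Mourrat's contact point method [17], applied to the perceptron in [18]. Fractional moments are represented by Poisson–Dirichlet weights, as in [5]; see also [23].

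(ii) We prove the same bound along a sequence $\lambda\uparrow0$. This is the main new step. We optimize the auxiliary parameters separately for each realization of the patterns, and exchange the patterns one at a time for patterns with a linear potential.

(iii) We pass from fixed $\lambda$ to $\lambda_N\to0$ by convexity. W.-K. Chen [8] proved that $\lambda^{-1}\log\mathbf Ee^{\lambda X}$ is convex when $X$ is a convex function of a Gaussian vector, and this was used for variance bounds in [2, 21]. Our $F_N$ is not convex in general, but a variant of his inequality applies after a slight smoothing.

The paper is organized as follows. Section 2 states the result and collects the analytic tools. Section 3 introduces the interpolating system. Parts (i) and (ii) occupy Section 4, and part (iii) Section 5.

Throughout, $L>0$ is a Lipschitz constant for $u$, $z$ is a standard Gaussian variable and $B$ is a Brownian motion. Constants $C$ depend only on $\alpha$ and $u$. Constants $C'$ may also depend on auxiliary parameters that stay fixed as $N\to\infty$. Both can change from line to line.

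**2. The variational problem.** We first define the objects that enter the variance.

2.1. *Statement of the results.* Let $\mathcal Q_T$ be the set of nondecreasing right-continuous functions $[0,1)\to[0,T]$, called paths. It is compact for the $L^1$ norm $\|\cdot\|$. For $q\in\mathcal Q_T$, put $m_q(t)=\mathrm{Leb}\{s:q(s)\le t\}$. For a Lipschitz function $w$, let $\Phi_q^w$ solve the Parisi equation

$$\partial_t\Phi+\tfrac12\big(\partial_x^2\Phi+m_q(t)(\partial_x\Phi)^2\big)=0,\qquad\Phi(T,\cdot)=w. \tag{2}$$

It is given by the Cole–Hopf recursion for step paths, and by continuity in general. Let $dX_t=m_q(t)\partial_x\Phi_q^w(t,X_t)\,dt+dB_t$ with $X_0=0$, and set

$$V_w(q)=\Phi^w_q(0,0),\qquad\Gamma^w_q(t)=\mathbf E\big[\partial_x\Phi^w_q(t,X_t)^2\big].$$

For $w=u$ and $T=1$ we write $\Phi_q,V(q),\Gamma_q$. For $w=\log\cosh-T/2$ and a path $h\in\mathcal Q_T$ we write $\Psi_h,\ell(h),\gamma_h$; these are unchanged when $T$ is increased. Finally, set

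$$I_q(h)=\ell(h)+\frac12\int_0^1hq,\qquad S_A(q)=\max_{h\in\mathcal Q_A}I_q(h),\qquad S(q)=\sup_{A>0}S_A(q).$$

PROPOSITION 2.1. *For every $\alpha>0$ and every Lipschitz $u$,*

$$\lim_{N\to\infty}\frac{\mathbf EF_N}N=\mathcal P:=\min_{q\in\mathcal Q_1}\{\alpha V(q)+S(q)\}. \tag{3}$$

PROOF. For bounded Borel $u$, formula (3) with an infimum is the main theorem of [18]. For Lipschitz $u$, let $u_n(x)=u((x\wedge n)\vee(-n))$, so that $|u-u_n|\le Lx^2/n$. Since $\sum_kS_k^2$ is at most the squared operator norm of the pattern matrix, replacing $u$ by $u_n$ changes $\mathbf EF_N/N$ by at most $C/n$. The difference of the two solutions of (2) solves a linear equation with drift bounded by $L$, so $|V_u-V_{u_n}|\le C/n$ as well. The infimum is attained because $V$ is continuous and $S$ is lower semicontinuous. □

Fix any minimizer $q^*$ in (3), and put

$$r^*=\alpha\,\Gamma_{q^*}\circ q^*,\qquad q_0=q^*(0),\qquad r_0=r^*(0),$$

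$$\tau^2=\alpha\operatorname{Var}\Phi_{q^*}(q_0,q_0^{1/2}z)+\operatorname{Var}\Psi_{r^*}(r_0,r_0^{1/2}z)-q_0r_0. \tag{4}$$

THEOREM 2.2. *Let $\alpha>0$ and let $u$ be Lipschitz.*

1. *Relation* (1) *holds for every sequence of nonzero numbers $\lambda_N\to0$. In particular, $\operatorname{Var}(F_N)/N\to\tau^2$ and*
$$N^{-1/2}(F_N-\mathbf EF_N)\xrightarrow{(\mathcal L)}\mathcal N(0,\tau^2),$$
*with convergence of all moments.*
2. *We have $\tau^2>0$ if and only if $\partial_x\Phi_{q^*}(0,0)\ne0$. This holds when $u$ is monotone and nonconstant, whereas $\tau^2=0$ when $u$ is even.*
3. *If $\tau^2>0$ and $N^{1/2}\ll t_N\ll N$, then for either sign*
$$Nt_N^{-2}\log\mathbf P\big(\pm(F_N-\mathbf EF_N)\ge t_N\big)\longrightarrow-\frac1{2\tau^2}.$$

REMARK 2.3. If $q^*\equiv q$ is constant, then $r^*\equiv r$ is constant and (4) reads

$$\tau^2=\alpha\operatorname{Var}(\xi)+\operatorname{Var}\big(\log\cosh(r^{1/2}z)\big)-qr,\qquad\xi=\log\mathbf E_{z'}e^{u(q^{1/2}z+(1-q)^{1/2}z')},$$

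where $z'$ is an independent copy of $z$. The variance printed in [24] is $\alpha^{-1}\int_0^\alpha Q(x)\,dx$, where $Q(x)$ is $\operatorname{Var}(\xi)$ at the replica symmetric solution of density $x$. If $c=\mathbf E[ze^{u(z)}]/\mathbf E[e^{u(z)}]\ne0$, that solution satisfies $q\sim c^2x$ and $Q(x)\sim c^4x$ as $x\to0$. The printed value is then equivalent to $c^4\alpha/2$. It cannot be correct for small $\alpha$, since (16) below gives $\tau^2\le\alpha^2L^4$.

REMARK 2.4. For $u(x)=\log\cosh(\beta x+c)$, $Z_N$ is the partition function of the bipartite SK model with field $c$ on one layer. The function $\Phi_{q^*}(0,\cdot)$ is then strictly convex and symmetric about $-c/\beta$. Hence $\tau^2>0$ for all $\alpha,\beta>0$ and $c\neq0$.

2.2. *Some properties of the Parisi equation.* Most of the next lemma is standard; see [3, 15] for $w=\log\cosh$. We omit the superscript $w$.

LEMMA 2.5. *Let $w$ be $L$-Lipschitz and $q,q'\in\mathcal Q_T$.*

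(a) *We have $|\partial_x\Phi_q|\le L$, and $\partial_x\Phi_q(t,X_t)$ is a martingale with terminal value $w'(X_T)$. The function $\Gamma_q:[0,T]\to[0,L^2]$ is continuous, and $\Gamma_q'(t)=\mathbf E[\partial_x^2\Phi_q(t,X_t)^2]$ for $t<T$. It is strictly increasing unless $w$ is affine.*

(b) *We have $\|\Phi_q-\Phi_{q'}\|_\infty\le L^2\|q-q'\|/2$, and $q\mapsto\Gamma_q$ is continuous for the uniform norm.*

(c) *Let $\Gamma_{q,q'}$ be the average over $\vartheta\in[0,1]$ of the functions $\Gamma$ associated with $(1-\vartheta)m_q+\vartheta m_{q'}$. Then*

$$V_w(q')-V_w(q)=-\frac12\int_0^1\int_{q(s)}^{q'(s)}\Gamma_{q,q'}(t)\,dt\,ds. \tag{5}$$

(d) *Let $a\le q(0)$ with $a<T$, and let $(z_1,z_2)$ be centered Gaussian with variances $a$ and covariance $c$. Then $\mathcal C(c)=\operatorname{Cov}(\Phi_q(a,z_1),\Phi_q(a,z_2))$ is a power series in $c\in[-a,a]$ with nonnegative coefficients, and $\mathcal C(c)=\int_0^c\Gamma_q$ for $c\in[0,a]$.*

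PROOF. The bound on $\partial_x\Phi$ is preserved by the Cole–Hopf recursion. With $P_t$ the heat semigroup,

$$\partial_x\Phi_q(t,\cdot)=P_{T-t}w'+\frac12\int_t^Tm_q(s)\,\partial_xP_{s-t}\big[\partial_x\Phi_q(s,\cdot)^2\big]ds.$$

By parabolic regularity, all higher space derivatives are bounded away from $t=T$. Since $\|\partial_xP_tf\|_\infty\le t^{-1/2}\|f\|_\infty$, the singular Gronwall lemma shows that $q\mapsto\partial_x\Phi_q$ is continuous for the uniform norm. By Girsanov's theorem, the law of $X$ is equivalent to Wiener measure and is continuous in $q$ for total variation. This gives the continuity of $q\mapsto\Gamma_q$. Itô's formula gives the martingale property and the expression for $\Gamma_q'$.

The difference $\Phi_{q'}-\Phi_q$ solves a linear equation with drift $\frac12m_{q'}(\partial_x\Phi_q+\partial_x\Phi_{q'})$ and source $\frac12(m_{q'}-m_q)(\partial_x\Phi_q)^2$. The Feynman–Kac formula gives the bound in (b). Applied along the segment from $m_q$ to $m_{q'}$, it also gives

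$$V_w(q')-V_w(q)=\frac12\int_0^T\Gamma_{q,q'}(m_{q'}-m_q),$$

which is (5) by Fubini's theorem.

Suppose that $\Gamma_q'(t_0)=0$ for some $t_0\in(0,T)$. Then $\partial_x\Phi_q(t_0,\cdot)$ is a constant $c$. The function $\varphi=(\partial_x\Phi_q-c)/\cosh x$ takes values in $H^2(\mathbb R)$, vanishes at $t_0$, and satisfies $|\partial_t\varphi+\frac12\partial_x^2\varphi|\le C'(|\varphi|+|\partial_x\varphi|)$. By backward uniqueness for such parabolic inequalities [16], it vanishes on $[t_0,T)$. Thus $w$ is affine.

For (d), the Hermite expansion gives $\mathcal C(c)=\sum_{j\ge1}(\mathbf E\,\partial_x^j\Phi_q(a,z_1))^2c^j/j!$. Moreover $\mathcal C'(c)=\mathbf E[\partial_x\Phi_q(a,z_1)\partial_x\Phi_q(a,z_2)]$. This equals $\Gamma_q(c)$ for $c\ge0$, because $m_q=0$ on $[0,a)$. □

For $q,q'\in\mathcal Q_1$, put $D(q,q')=\max_{s\in[0,1]}\int_s^1(q-q')\ge0$. The next lemma quantifies the tail order used in [18].

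LEMMA 2.6. *If $D\ge D(q,q')$, then*

$$V(q')-V(q)\le\frac{L^2D}2-\frac12\Gamma_{q,q'}(q(0))\Big(D-\int_0^1(q-q')\Big). \tag{6}$$

*If $u$ is not affine, then for each $\delta>0$ there is $c(\delta)>0$ such that*

$$V(q')-V(q^*)-L^2D(q^*,q')\le-c(\delta)\quad\text{whenever }\|q'-q^*\|\ge\delta. \tag{7}$$

PROOF. Let $\varphi=\Gamma_{q,q'}\circ q$. By (5) and the monotonicity of $\Gamma_{q,q'}$,

$$2(V(q')-V(q))\le\int_0^1\varphi\,(q-q')=\varphi(0)\int_0^1(q-q')+\int_{(0,1)}\Big(\int_s^1(q-q')\Big)d\varphi(s).$$

The last term is at most $D(L^2-\varphi(0))$, which proves (6).

By (6), the left side of (7) is negative when $D(q^*,q')>0$. It is also negative when $D(q^*,q')=0$ and $q'\ne q^*$, because the first inequality above is then strict. Continuity and compactness give (7). □

The functional $\ell$ is concave, by a theorem of Chen, Issa and Mourrat [6]. We need uniqueness of maximizers. The following proof is a finite difference version of their Hessian argument, and uses monotonicity properties going back to [19].

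LEMMA 2.7. *For every $q\in\mathcal Q_1$ and $A>0$, the functional $I_q$ has exactly one maximizer in $\mathcal Q_A$.*

PROOF. Recall from [3, 15] that $\varphi_h=\partial_x\Psi_h$ is odd in $x$, with $|\varphi_h|<1$ and $0<\partial_x\varphi_h\le1$. It tends to $1$ as $x\to\infty$, since $\Psi_h-|x|$ is bounded. We claim that

$$h'\le h\ \Longrightarrow\ \gamma_{h'}\ge\gamma_h,\qquad\qquad\gamma_{h+\delta}(t+\delta)>\gamma_h(t)\quad(\delta>0). \tag{8}$$

If $h'\le h$, then $m_{h'}\ge m_h$. The difference $y=\varphi_{h'}-\varphi_h$ vanishes at $x=0$ and at $t=T$, and on $x>0$ it solves

$$\partial_ty+\tfrac12\partial_x^2y+m_{h'}\varphi_{h'}\partial_xy+m_{h'}(\partial_x\varphi_h)y=-(m_{h'}-m_h)\varphi_h\partial_x\varphi_h\le0 .$$

Hence $y\ge0$ there. The process $|X|$ is a reflected diffusion whose drift is larger for $h'$ than for $h$. The comparison theorem gives the first claim.

Comparison also shows that $\mathbf E[\varphi_h(t,X_t)^2\mid X_0=x]$ is nondecreasing in $|x|$. It is smaller than $1$ and tends to $1$ at infinity. Its value at $0$ is $\gamma_h(t)$, and its mean at $x=\delta^{1/2}z$ is $\gamma_{h+\delta}(t+\delta)$. This proves (8).

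Let $h\ne h'$ be two maximizers. After exchanging them if necessary, choose $\delta>0$ such that $k=(h'-h-\delta)_+$ is nonzero. Both $h+k=h\vee(h'-\delta)$ and $h'-k=h'\wedge(h+\delta)$ belong to $\mathcal Q_A$. For $\vartheta\in[0,1]$, put $h_\vartheta=h+\vartheta k$ and $h'_\vartheta=h'-k+\vartheta k$.

We have $h'_\vartheta\le h_\vartheta+\delta$, with equality on $\{k>0\}$. By (8), $\gamma_{h'_\vartheta}\circ h'_\vartheta>\gamma_{h_\vartheta}\circ h_\vartheta$ on that set. By (5),

$$\frac d{d\vartheta}\ell(h_\vartheta)=-\frac12\int_0^1k\,(\gamma_{h_\vartheta}\circ h_\vartheta),$$

and likewise for $h'_\vartheta$. Therefore $\ell(h+k)-\ell(h)>\ell(h')-\ell(h'-k)$. This gives $I_q(h+k)+I_q(h'-k)>I_q(h)+I_q(h')$, a contradiction. □

By compactness, every maximizing sequence for $I_q$ in $\mathcal Q_A$ converges to the maximizer.

**3. The interpolating system.** We first compute the effect of one new pattern on a measure satisfying approximate overlap identities. We then construct such measures.

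3.1. *Adding one pattern.* Let $\rho$ be a random probability measure, carried by a countable subset of the unit sphere of a Hilbert space. We write $\rho(f)$ for the average over independent replicas $\sigma^1,\sigma^2,\dots$, and $R_{l,l'}=\sigma^l\cdot\sigma^{l'}$. Let $q_\rho\in\mathcal Q_1$ be the quantile function of the positive part $R_{1,2}^+$ under $\mathbf E\rho^{\otimes2}$.

Call $\rho$ *$d$-regular* if the following two conditions hold. First, $\mathbf E\operatorname{Var}_\rho(\sigma\cdot e)\le1/d$ for every deterministic unit vector $e$. Second,

$$\Big|n\,\mathbf E\rho(fR_{1,n+1}^p)-\mathbf E\rho(f)\,\mathbf E\rho(R_{1,2}^p)-\sum_{l=2}^n\mathbf E\rho(fR_{1,l}^p)\Big|\le\frac1d \tag{9}$$

for all $n,p\le d$ and all measurable $f=f(\sigma^1,\dots,\sigma^n)$ with $|f|\le1$. Note that $f$ need not be a function of the overlaps.

Let $g$ be an independent standard Gaussian vector (an isonormal process in infinite dimension). For Lipschitz $w$, set

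$$\psi_\rho^w(g)=\mathbf E\big[\log\rho(e^{w(g\cdot\sigma)})\,\big|\,g\big].$$

If $w$ is $L$-Lipschitz, so is $\psi_\rho^w$.

We use the following facts from [20], Chapters 1 and 2. Let $R$ be an exchangeable positive semidefinite array with unit diagonal which satisfies the Ghirlanda–Guerra identities, that is, (9) with zero error for all $n,p$ and all functions of the overlaps. Then $R$ is nonnegative and ultrametric. Its law is determined by the quantile function $q$ of $R_{1,2}$ and is a limit of laws of Ruelle cascades. Consequently, if $(y_l)$ is conditionally centered Gaussian with covariance $R$, then

$$\lim_{n\to\infty}\mathbf E\log\frac1n\sum_{l\le n}e^{w(y_l)}=V_w(q),\qquad T=1. \tag{10}$$

The approximation by $n$ replicas is uniform. Indeed, let $a=\rho(e^{w(g\cdot\sigma)})$ and let $a_n$ be its empirical version. We have $|\log a-\log a_n|^2\le|a-a_n|^2/(aa_n)$ and $\mathbf E|a-a_n|^4\le C'/n^2$, while negative moments of $a$ and $a_n$ are bounded by Jensen's inequality. Hence, uniformly in $\rho$,

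$$\mathbf E|\log a-\log a_n|^2\le C'/n . \tag{11}$$

LEMMA 3.1. (a) *Let $w$ be Lipschitz. As $d\to\infty$, uniformly over $d$-regular $\rho$, we have $\mathbf E\psi^w_\rho-V_w(q_\rho)\to0$ and $\mathbf E\rho(R_{1,2})-\int_0^1q_\rho\to0$.*

(b) *Fix $q\in\mathcal Q_1$ with $a=q(0)<1$, and let $v$ be an affine function of slope $\Gamma_q(a)^{1/2}$. For every $\varepsilon>0$ there are $\delta>0$ and $d$ such that, if $\rho,\rho'$ are $d$-regular on the same space and $q_\rho,q_{\rho'}$ are within $\delta$ of $q$, then*

$$\operatorname{Cov}(\psi^u_\rho,\psi^u_{\rho'})-\operatorname{Cov}(\psi^v_\rho,\psi^v_{\rho'})\ge\operatorname{Var}\Phi_q(a,a^{1/2}z)-a\Gamma_q(a)-\varepsilon .$$

PROOF. Along any sequence with $d\to\infty$, a subsequence of the overlap arrays converges in law to a Ghirlanda–Guerra array. Part (a) follows from positivity, (10) and (11).

For (b), we use overlap identities for two coupled systems, in the spirit of [10]. Take a sequence with $d\to\infty$ and $\delta\to0$, and realize $\rho,\rho'$ independently. Pass to a subsequence along which the joint overlap array of their replicas $(\sigma^l)$ and $(\tilde\sigma^l)$ converges. By the first regularity condition, all the cross overlaps $\sigma^l\cdot\tilde\sigma^{l'}$ coincide in the limit with one random variable $c$. Let $R,R'$ be the limiting arrays of the two systems.

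Freeze the replicas $\tilde\sigma^l$, apply (9) with $f$ depending also on $\sigma^1\cdot\tilde\sigma^1$ and on the frozen overlaps, and average. In the limit, conditionally on $(c,R')$, the array $R$ is exchangeable and satisfies the Ghirlanda–Guerra identities with the same path $q$. By uniqueness of its law, $R$ is independent of $(c,R')$. By symmetry, $R,R',c$ are mutually independent.

We next show that $|c|\le a$. For $\eta>0$, let $\zeta=\mathbf P(R_{1,2}\le a+\eta)>0$. Let $E_n$ be the event that $R_{l,l'}\le a+\eta$ for all $l<l'\le n$. For $l\le n$ the identities give

$$\mathbf P(E_n,\ R_{l,n+1}>a+\eta)=\frac{1-\zeta}n\,\mathbf P(E_n).$$

Thus $\mathbf P(E_{n+1})\ge\zeta\mathbf P(E_n)$, and every $E_n$ has positive probability. When $E_n$ occurs for both arrays, the Cauchy–Schwarz inequality for the two empirical means gives $|c|\le a+\eta+1/n$. By independence this bound holds almost surely, so $|c|\le a$.

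By ultrametricity, the arrays $(R_{l,l'}-a)$ and $(R'_{l,l'}-a)$ are positive semidefinite. The limits of $g\cdot\sigma^l$ and $g\cdot\tilde\sigma^l$ can therefore be written $z_1+y_l$ and $z_2+y'_l$. Here the three families $(z_1,z_2)$, $y$, $y'$ are independent. Given $c$, the first is Gaussian with variances $a$ and covariance $c$, and the other two have conditional covariances $R-a$ and $R'-a$.

Apply (10) to the array $(R-a)/(1-a)$. It shows that the $L$-Lipschitz functions $x\mapsto\mathbf E\log(n^{-1}\sum_{l\le n}e^{u(x+y_l)})$ converge to $\Phi_q(a,\cdot)$. Together with (11), and the same argument for $v$, this gives

$$\operatorname{Cov}(\psi^u_\rho,\psi^u_{\rho'})\to\mathbf E\,\mathcal C(c),\qquad\operatorname{Cov}(\psi^v_\rho,\psi^v_{\rho'})\to\Gamma_q(a)\,\mathbf Ec .$$

By Lemma 2.5(d), $\mathcal C'\le\Gamma_q(a)$ on $[-a,a]$. Hence $\mathcal C(c)-\Gamma_q(a)c\ge\mathcal C(a)-a\Gamma_q(a)$, which proves (b). □

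3.2. *Definition of the system.* From now on $\mu\in\{1/2,1/3,\dots\}$. Fix $A\ge2\alpha L^2$, an integer $d$, and $\zeta_0\in\{0,\mu\}$. Put $\zeta_j=\zeta_0+j\mu^2$, and define $J$ by $\zeta_{J+1}=1$.

Let $(\nu_\omega)$, with $\omega=(\omega_0,\dots,\omega_J)$, be the weights of a Ruelle cascade with parameters $\zeta_0,\dots,\zeta_J$. When $\zeta_0=0$, the coordinate $\omega_0$ takes only one value. To $(\sigma,\omega)$ we attach the unit vector $\bar\sigma=N^{-1/2}\sigma\otimes e_{\omega_0}$, where $(e_i)$ is an orthonormal sequence. Overlaps refer to these vectors.

The parameters of the system are

$$\theta=(b,x)\in\Theta=[N^{-1/8},A+2]^{J+1}\times[1,3]^d .$$

To $b$ we associate the path $h=\sum_jb_j\mathbf 1_{[\zeta_j,1)}$, with top value $|h|=\sum_jb_j$. Let $s_N=N^{3/8}$ and

$$Z(\theta)=2^{-N}\sum_{\sigma,\omega}\nu_\omega\exp\Big(U+\sum_{j=0}^Jb_j^{1/2}\,\xi_{\omega_0\cdots\omega_j}\cdot\sigma-\frac{N|h|}2+s_N\sum_{p=1}^dx_pY_p(\bar\sigma)\Big).$$

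The $\xi$'s are standard Gaussian vectors in $\mathbb R^N$, and $Y_p$ is a centered Gaussian field with covariance $R_{1,2}^p$. All these objects are independent. We allow two kinds of term $U$:

(A) $U=\sum_{i\le k}u(g_i\cdot\bar\sigma)$ with $k\le M$, each value of $\omega_0$ having its own independent patterns;

(B) $\zeta_0=0$, and $U$ is an arbitrary deterministic function of $\sigma$.

Let $f(\theta)=\mathbf E\log Z(\theta)$. Let $\rho_\theta$ be the Gibbs measure, and write $q_\theta,\psi^w_\theta$ for the objects of Section 3.1 attached to the law of $\bar\sigma$ under $\rho_\theta$. Let $O_j$ be the event that two replicas share $(\omega_0,\dots,\omega_j)$. The invariance property of the cascades [20] and Gaussian integration by parts give

$$\mathbf E\rho_\theta(O_j)=1-\zeta_j,\qquad\partial_{b_j}f=-\frac N2\mathbf E\rho_\theta(R_{1,2}\mathbf 1_{O_j}),\qquad0\le\partial_{x_p}f\le6s_N^2. \tag{12}$$

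The derivative bounds remain valid down to $b=0$ and $x=0$. In particular, the fields $Y_p$ change $f$ by $o(N)$. We also have

$$\mathbf E|\log Z(\theta)-f(\theta)|\le C'N^{1/2}. \tag{13}$$

To see this, condition on the Gaussian variables common to all $\omega$. Written with unnormalized cascade weights, $Z(\theta)$ is a ratio of two variables, each distributed as a multiple of a fixed positive stable variable. So the conditional variance of $\log Z(\theta)$ is at most $C'$. The conditional mean is $C'N^{1/2}$-Lipschitz in the conditioning variables, and (13) follows.

Let $\chi(t)=\mu^{-2}(t-A)_+^2$. Given $q\in\mathcal Q_1$ vanishing on $[0,\zeta_0)$, $\kappa\in[0,1]$ and $0\le k\le M$, define

$$G(\theta)=f(\theta)+N\Big[\frac12\int_0^1hq+\kappa b_0-\chi\Big(|h|+\frac{2L^2k}N\Big)\Big]-20s_N^2\sum_{p\le d}(x_p-2)^2. \tag{14}$$

Put $\chi_\theta=\chi'(|h|+2L^2k/N)$ and $D_\theta=2\chi_\theta+2\mu^2$. We call $\theta$ *almost maximal* if $G(\theta)\ge\max_\Theta G-N^{1/2}$.

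LEMMA 3.2. *For $N$ large, uniformly in $U,q,\kappa,k$, every almost maximal $\theta$ satisfies:*

(a) *$\rho_\theta$ is $d$-regular;*

(b) *$D_\theta\ge D(q,q_\theta)$ and $D_\theta-\int_0^1(q-q_\theta)\ge2\kappa$;*

(c) *if $\zeta_0=0$ and $b_0\ge2N^{-1/8}$, then $\mathbf E\rho_\theta(R_{1,2})\le\int_0^1q+2\kappa+\mu^2$.*

PROOF. By (12), if $|x_p-2|>1/2$, then moving $x_p$ to $2$ increases $G$ by at least $2s_N^2$. If $b_j>A+3/2$, then lowering $b_j$ by $1/2$ increases $G$ by at least $N$. So neither occurs.

Let $\eta=N^{-1/8}$ and vary only $x_p$. Almost maximality gives

$$f(x_p+\eta)+f(x_p-\eta)-2f(x_p)\le42N^{1/2}.$$

With $c=(f(x_p+\eta)-f(x_p-\eta))/2$, Jensen's inequality yields

$$\rho_\theta(|\eta s_NY_p-c|)\le\log2+\max_\pm\big[\log Z(x_p\pm\eta)-\log Z(x_p)\mp c\big].$$

By (13), the mean of the right side is at most $C'N^{1/2}$. Therefore

$$\mathbf E\rho_\theta\big(|Y_p-\mathbf E\rho_\theta(Y_p)|\big)\le C'N^{1/4}.$$

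Up to sign, the expression in (9) is the covariance of the test function with $Y_p(\bar\sigma^1)$, divided by $s_Nx_p$, as one sees by integration by parts. It is thus $O(N^{-1/8})$, uniformly in the test function. Writing $Y_1=\xi'\cdot\bar\sigma$, we also have

$$s_Nx_1\,\mathbf E\operatorname{Var}_{\rho_\theta}(\bar\sigma\cdot e)=\mathbf E[(\xi'\cdot e)\rho_\theta(\bar\sigma\cdot e)]\le1 .$$

This proves (a).

The function $f+N|h|/2$ is convex in $b_j^{1/2}$, and its derivative in $b_j$ lies in $[0,N]$. Hence, for any admissible increment $\eta$,

$$f(b_j+\eta)-f(b_j)\ge\eta\,\partial_{b_j}f-N\eta^2/b_j .$$

Take $\eta=N^{-1/4}$, and use $b_j\ge N^{-1/8}$ and $\chi''\le2\mu^{-2}$. Almost maximality gives $\partial_{b_j}G\le N\mu^2/2$ for large $N$. Since $O_j$ has probability $1-\zeta_j$, we obtain

$$\int_{\zeta_j}^1q_\theta\ge\mathbf E\rho_\theta(R_{1,2}\mathbf 1_{O_j})\ge\int_{\zeta_j}^1q+2\kappa\mathbf 1_{j=0}-2\chi_\theta-\mu^2 .$$

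The grid has mesh $\mu^2$ and $q=0$ on $[0,\zeta_0)$, so (b) follows. If $b_0\ge2N^{-1/8}$, we may also take $\eta=-N^{-1/4}$. This gives $\partial_{b_0}G\ge-N\mu^2/2$, and hence (c). □

**4. Small moments of the partition function.** This section proves the two bounds on $\Lambda_N$ announced in the introduction.

4.1. *Positive moments.* In case (A), write $f_k$ for $f$.

PROPOSITION 4.1. *Let $q\in\mathcal Q_1$ vanish on $[0,\zeta_0)$, and let $d$ be large enough, depending on $\mu$ and $u$. Uniformly over $k\le M$ and $\theta\in\Theta$,*

$$\frac{f_k(\theta)}N+\frac12\int_0^1hq-\chi\Big(|h|+\frac{2L^2k}N\Big)\le\frac kNV(q)+S_A(q)+C\mu^2+o(1).$$

*The constant $C$ does not depend on $A$.*

PROOF. Let $G_k$ be (14) with $\kappa=0$. Since $|G_{k+1}-G_k|\le C'$, a maximizer $\theta$ of $G_{k+1}$ is almost maximal for $G_k$. The convexity of $\chi$, Lemmas 3.1(a) and 3.2, and (6) give

$$\max G_{k+1}-\max G_k\le\mathbf E\psi^u_\theta-2L^2\chi_\theta\le V(q_\theta)+\mu^2-2L^2\chi_\theta\le V(q)+C\mu^2 .$$

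The cascade recursion gives $f_0(\theta)=N\ell(h)+o(N)$. Moreover,

$$I_q(h)-\chi(|h|)\le I_q(h\wedge A)+(|h|-A)_+-\chi(|h|)\le S_A(q)+\mu^2 .$$

Summing over $k$ ends the proof. □

Take $k=M$ and $b_j=N^{-1/8}$ for all $j$. Up to $o(N)$, $f_M(\theta)$ equals $\mathbf EF_N$ if $\zeta_0=0$. If $\zeta_0=\mu$, it equals $N\Lambda_N(\mu)$ up to $o(N)$, by the cascade recursion. Thus, for every $A\ge2\alpha L^2$,

$$\begin{aligned}\mathcal P&\le\alpha V(q)+S_A(q)&&\text{for all }q\in\mathcal Q_1,\\ \limsup_N\Lambda_N(\mu)&\le\alpha V(q)+S_A(q)+C\mu^2&&\text{if }q=0\text{ on }[0,\mu).\end{aligned} \tag{15}$$

Since $S_A\le S$, the path $q^*$ minimizes $\alpha V+S_A$, and $S_A(q^*)=S(q^*)$. We now write $I=I_{q^*}$ and $\Gamma=\Gamma_{q^*}$.

LEMMA 4.2. *For every $A\ge2\alpha L^2$, the maximizer of $I$ in $\mathcal Q_A$ is $r^*$. Moreover $q^*=\gamma_{r^*}\circ r^*$, and $\sup q^*<1$.*

PROOF. Let $r$ be the maximizer and $\gamma=\gamma_r$. This function is strictly increasing and $1$-Lipschitz, with $\gamma(0)=0$ and $\gamma<1$. By (5),

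$$\int_0^1(q^*-\gamma\circ r)(h-r)\le0\qquad\text{for all }h\in\mathcal Q_A.$$

The function $h=A\wedge(r-\gamma\circ r+q^*)$ is a path, and for this choice the integrand is at least $(h-r)^2$. So $h=r$. In other words $q^*\ge\gamma\circ r$, with equality where $r<A$.

Now move $q^*$ linearly toward any $q\in\mathcal Q_1$. As the displacement tends to zero, the corresponding maximizers in $\mathcal Q_A$ tend to $r$, by Lemma 2.7. The minimality of $q^*$ and (5) therefore give

$$\int_0^1(r-\alpha\Gamma\circ q^*)(q-q^*)\ge0 .$$

Let $\bar q=\gamma(\alpha L^2)<1$. The sets $\{q^*>\bar q\}$ and $\{r>\alpha L^2\}$ coincide, and the choice $q=q^*\wedge\bar q$ shows that they are null. Hence $q^*=\gamma\circ r\le\bar q$.

Put $\phi=\alpha\Gamma-\gamma^{-1}$ on $[0,\bar q]$. It is continuous and $\phi(0)\ge0$. If $\varphi$ is Lipschitz with $\varphi(0)\ge0$, then $q^*+\varepsilon\varphi\circ q^*\in\mathcal Q_1$ for small $\varepsilon>0$. So $\int_0^1\phi(q^*)\varphi(q^*)\le0$. Letting $\varphi$ tend uniformly to $\phi$ gives $\phi\circ q^*=0$, that is, $r=r^*$. □

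We keep the notation $\gamma=\gamma_{r^*}$ and $\phi=\alpha\Gamma-\gamma^{-1}$, and take $A=2\alpha L^2$ unless stated otherwise. By right-continuity, $q_0=\gamma(r_0)\le r_0\le\alpha L^2$. Lemma 2.5(d) turns (4) into

$$\tau^2=\alpha\int_0^{q_0}\Gamma+\int_0^{r_0}\gamma-q_0r_0=\int_0^{q_0}\phi . \tag{16}$$

LEMMA 4.3. *For $y\in[0,q_0]$, let $q^{\mu,y}$ equal $y$ on $[0,\mu)$ and $q^*$ elsewhere. As $\mu\to0$,*

$$\alpha V(q^{\mu,y})+S_A(q^{\mu,y})\le\mathcal P+\frac\mu2\int_y^{q_0}\phi+o(\mu).$$

PROOF. By (5), $V(q^{\mu,y})=V(q^*)+\frac\mu2\int_y^{q_0}\Gamma+o(\mu)$. If $r_0=0$, then $q_0=0$ and the monotonicity of $S_A$ finishes the proof.

Otherwise fix $0<a<r_0$, and let $h_\mu$ attain $S_A(q^{\mu,y})$, so that

$$S_A(q^{\mu,y})=I(h_\mu)-\frac12\int_0^\mu h_\mu(q^*-y).$$

Since $I(h_\mu)\to S(q^*)$, both $h_\mu$ and $h_\mu\vee a$ tend to $r^*$. By (5),

$$S(q^*)\ge I(h_\mu\vee a)=I(h_\mu)+\frac12\int_0^1\int_{h_\mu(s)}^{h_\mu(s)\vee a}\big(q^*(s)-\gamma(t)+o(1)\big)dt\,ds,$$

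with a uniform $o(1)$. The integrand is positive for small $\mu$, because $\gamma(a)<q_0$. We may thus keep only $s<\mu$. Combining the two displays gives

$$S_A(q^{\mu,y})\le S(q^*)-\frac\mu2\int_0^a\big(q_0-\max(y,\gamma(t))\big)dt+o(\mu).$$

As $a\uparrow r_0$, the integral tends to $\int_y^{q_0}\gamma^{-1}$. □

Inserting this lemma in the two lines of (15), we obtain

$$\int_y^{q_0}\phi\ge0\qquad(0\le y\le q_0) \tag{17}$$

and

$$\limsup_N\Lambda_N(\mu)\le\mathcal P+\frac{\mu\tau^2}2+o(\mu). \tag{18}$$

4.2. *Negative moments.* Write $\mathcal E(X)=-\mu^{-1}\log\mathbf Ee^{-\mu X}$, so that $N\Lambda_N(-\mu)=\mathcal E(F_N)$. Let $\mathbf P^X$ be the probability with density proportional to $e^{-\mu X}$. Jensen's inequality gives

$$\mathcal E(X')-\mathcal E(X)\le\mathbf E^X(X'-X),\qquad\mathcal E(X)\le\mathbf E_{\mathbf Q}X+\mu^{-1}\mathrm{Ent}(\mathbf Q\mid\mathbf P) \tag{19}$$

for any probability $\mathbf Q$ of finite relative entropy. If $X$ is a $c$-Lipschitz function of a standard Gaussian vector, Gaussian concentration gives

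$$\mathbf EX-\frac{\mu c^2}2\le\mathcal E(X)\le\mathbf EX,\qquad\mathcal E(X)=\mathbf EX-\frac\mu2\operatorname{Var}X+O(\mu^2), \tag{20}$$

where the last constant depends only on $c$.

PROPOSITION 4.4. *As $\mu\to0$,*

$$\limsup_N\Lambda_N(-\mu)\le\mathcal P-\frac{\mu\tau^2}2+o(\mu).$$

PROOF. Let $p_0=\Gamma(q_0)=r_0/\alpha$. If $p_0=0$, then $\tau=0$ and Jensen's inequality suffices. If $u$ is affine with slope $c$, then $F_N$ is a constant plus $N$ independent copies of $\log\cosh(c(M/N)^{1/2}z)$. In that case (4) equals $\operatorname{Var}\log\cosh(c\alpha^{1/2}z)$, and (20) gives the result. We now exclude these two cases.

Fix $0<\varepsilon<\min(1,\alpha)$. We shall choose, in this order, a large $K$, a small $\delta$, a small $\mu$ and a large $d$, and then let $N\to\infty$. Errors that vanish with $N$ are uniform in $k$, in $\theta$ and in the patterns on which we condition. Put

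$$\kappa=K\mu,\qquad M'=\lfloor(\alpha-\varepsilon)N\rfloor,\qquad a_k=p_0(M'-k)_+/N,$$

$$v(t)=p_0^{1/2}t-p_0/2,\qquad\Delta=\operatorname{Var}\Phi_{q^*}(q_0,q_0^{1/2}z)-p_0q_0\in[-L^2,0].$$

Let $v_i=v$ for $i\le M'$ and $v_i=0$ otherwise. Conditionally on the patterns, we use case (B) with

$$U_k=\sum_{i\le k}u(S_i)+\sum_{k<i\le M}v_i(S_i).$$

Let $G_k(\theta)$ be the function (14) for $U=U_k$ and $q=q^*$, plus the constant

$$Na_k\Big(\frac12\int_0^1q^*+\kappa\Big)+(M-k)\big(V(q^*)-\kappa p_0\big).$$

It is an $LM^{1/2}$-Lipschitz function of the patterns. So is

$$W_k=N^{1/4}\log\int_\Theta\exp\big(N^{-1/4}G_k(\theta)\big)\,d\theta,$$

where $d\theta$ is normalized Lebesgue measure. Since $G_k$ is $C'N$-Lipschitz in $\theta$,

$$\max G_k-C'N^{1/4}\log N\le W_k\le\max G_k . \tag{21}$$

Taking $b_j=N^{-1/8}$ and $x_p=2$ shows that $W_M\ge F_N-o(N)$. We prove by downward induction on $k$ that

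$$\mathcal E(W_{k+1})-\mathcal E(W_k)\le-\frac{\mu\Delta}2\mathbf 1_{k<M'}+3\varepsilon\mu . \tag{22}$$

STEP 1. *Exchange of one pattern.* Delete the term of index $k+1$ from $U_k$, and call $G^\circ,W^\circ$ the resulting versions of $G_k,W_k$. Below, $\rho_\theta,q_\theta,\psi_\theta$ and almost maximality refer to $G^\circ$. Let $\pi$ be the probability on $\Theta$ with density proportional to $\exp(N^{-1/4}G^\circ)$. By (21) for $G^\circ$, the almost maximal points have $\pi$-measure $1-o(1)$.

With $g=g_{k+1}$, we have

$$G_k-G^\circ=\psi_\theta^{v_{k+1}}(g),\qquad G_{k+1}-G^\circ\le\psi^u_\theta(g)-c_\theta,$$

where

$$c_\theta=V(q^*)-\kappa p_0+2L^2\chi_\theta+p_0\Big(\frac12\int_0^1q^*+\kappa\Big)\mathbf 1_{k<M'} .$$

For $\eta=N^{-1/4}$ and any bounded function $X$ of $\theta$,

$$0\le\eta^{-1}\log\pi(e^{\eta X})-\pi(X)\le\eta\,\pi(X^2e^{|X|}).$$

We apply this to $\psi_\theta^{v_{k+1}}$ and $\psi_\theta^u-c_\theta$, whose exponential moments in $g$ are bounded uniformly in $N$ and $\theta$. Let $\mathcal E_g$ denote $\mathcal E$ taken over $g$ only. By (19) and (20),

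$$\mathcal R_k:=\mathcal E_g(W_{k+1})-\mathcal E_g(W_k)\le\int\Xi_\theta\,d\pi-\frac\mu2\iint\Upsilon_{\theta,\theta'}\,d\pi^{\otimes2}+C\mu^2+o(1), \tag{23}$$

where

$$\Xi_\theta=\mathbf E_g\psi^u_\theta-\mathbf E_g\psi_\theta^{v_{k+1}}-c_\theta,$$

$$\Upsilon_{\theta,\theta'}=\operatorname{Cov}_g(\psi^u_\theta,\psi^u_{\theta'})-\operatorname{Cov}_g(\psi^{v_{k+1}}_\theta,\psi^{v_{k+1}}_{\theta'}).$$

We always have $|\Upsilon|\le2L^2$, $|\Xi|\le C'$, $\mathcal R_k\le C'$ and $\mathcal E_g(W_{k+1})\le W^\circ+C'$.

STEP 2. *Estimate on a good event.* For $k<M'$, let $\Omega_k$ be the event that every almost maximal $\theta$ has $b_0\ge2N^{-1/8}$. For $k\ge M'$, let it be the whole space. Work on $\Omega_k$, and let $\theta$ be almost maximal.

Since $V_v(q)=-\frac{p_0}2\int_0^1q$, Lemmas 3.1(a) and 3.2(c) give, for $k<M'$ and $d$ large,

$$-\mathbf E_g\psi^v_\theta\le p_0\Big(\frac12\int_0^1q^*+\kappa\Big)+C\mu^2 .$$

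Thus, for every $k$,

$$\Xi_\theta\le V(q_\theta)-V(q^*)-L^2D_\theta+\kappa p_0+C\mu^2. \tag{24}$$

Choose $\delta$ so that Lemma 3.1(b) applies to $q^*$ and $\varepsilon$, and so that $K|\Gamma_{q^*,q}(q_0)-p_0|\le\varepsilon$ whenever $\|q-q^*\|\le\delta$. Call an almost maximal $\theta$ *near* if $\|q_\theta-q^*\|\le\delta$, and *far* otherwise.

For near $\theta$, (24), (6) and Lemma 3.2(b) give

$$\Xi_\theta\le\kappa\big(p_0-\Gamma_{q^*,q_\theta}(q_0)\big)+C\mu^2\le\varepsilon\mu+C\mu^2 .$$

For far $\theta$, (24) and (7) give $\Xi_\theta\le-c(\delta)/2$ once $\mu$ is small. If $k<M'$ and both $\theta,\theta'$ are near, then $\Upsilon_{\theta,\theta'}\ge\Delta-\varepsilon$ by Lemma 3.1(b).

Let $\varpi$ be the $\pi$-measure of the far points. For $k<M'$, (23) becomes

$$\mathcal R_k\le\varepsilon\mu-\frac\mu2(\Delta-\varepsilon)+\varpi\Big(C\mu-\frac{c(\delta)}2\Big)+C\mu^2+o(1).$$

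For $k\ge M'$, the double integral in (23) is a variance, and its contribution can be dropped. In both cases, for $\mu$ small and $N$ large,

$$\mathcal R_k\le-\frac{\mu\Delta}2\mathbf 1_{k<M'}+2\varepsilon\mu\qquad\text{on }\Omega_k. \tag{25}$$

STEP 3. *The good event is likely under the tilted law.* This is where the term $\kappa b_0$ in (14) is needed. Let $k<M'$ and assume (22) for all larger indices. By (20) and Proposition 2.1,

$$\mathcal E(W_M)\ge N\mathcal P-\mu L^2M/2-o(N).$$

The right side of (22) is at most $(L^2/2+3)\mu$. Hence

$$\mathbf EW^\circ\ge\mathcal E(W^\circ)\ge\mathcal E(W_{k+1})-C'\ge N(\mathcal P-C\mu)-o(N). \tag{26}$$

The linear terms of $U_k$ add up to $a_k^{1/2}\xi\cdot\sigma-Na_k/2$, with $\xi$ standard Gaussian. After averaging over the patterns, our system is therefore that of case (A), with $\zeta_0=0$ and path $h+a_k$. Apply Proposition 4.1 with a value of $A$ so large that its penalty vanishes on all these paths. Deleting one pattern changes the mean by $O(1)$, and we obtain, uniformly in $\theta$,

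$$\mathbf EG^\circ(\theta)\le N\big[\mathcal P+C\mu^2+\kappa(b_0-p_0\varepsilon)\big]+o(N). \tag{27}$$

Each of $W^\circ$ and $G^\circ(\theta)$ deviates from its mean by more than $3\mu L^2M$ with probability at most $2e^{-9\mu^2L^2M/2}$. The density of $\mathbf P^{W_k}$ has second moment at most $e^{2\mu^2L^2M}$. Take a union bound over a $1/N$-net of $\Theta$, which has polynomial size, and apply the Cauchy–Schwarz inequality. With $\mathbf P^{W_k}$-probability $1-o(1)$, all these deviations, for all $\theta\in\Theta$, are at most $C\mu N$.

An almost maximal $\theta$ satisfies $G^\circ(\theta)\ge W^\circ-N^{1/2}$. On the event just described, (26) and (27) therefore give

$$K\mu\,(b_0-p_0\varepsilon)\ge-C_1\mu$$

for large $N$, where $C_1$ depends only on $\alpha$ and $u$. We choose $K=2C_1/(p_0\varepsilon)$. Then $b_0\ge p_0\varepsilon/2$, and so $\mathbf P^{W_k}(\Omega_k)=1-o(1)$.

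Since $\mathcal E=\mathcal E\circ\mathcal E_g$, the first inequality in (19) gives $\mathcal E(W_{k+1})-\mathcal E(W_k)\le\mathbf E^{W_k}\mathcal R_k$ for every $k$. With (25) and $\mathcal R_k\le C'$, this proves (22) and completes the induction.

STEP 4. *The decoupled system.* Let $a=\lim_Na_0=p_0(\alpha-\varepsilon)<r_0$. The coordinates $y_i$ of $(p_0/N)^{1/2}\sum_{k\le M'}g_k$ are independent $\mathcal N(0,a_0)$ variables. For $U=U_0$ the cascade recursion gives

$$f(\theta)=\sum_{i\le N}\Psi_{h+a_0}(a_0,y_i)+o(N).$$

As in Proposition 4.1, the penalty $\chi$ lets us restrict the maximum of $G_0$ to paths $h\le A$, at a cost of $N\mu^2+o(N)$.

Let $\varphi=\Psi_{r^*}(a,\cdot)$ and $y=a^{1/2}z$. Use the second inequality in (19), with $\mathbf Q$ of density proportional to $\exp(-\mu\sum_i\varphi(y_i))$. Its relative entropy is

$$N\big[\tfrac12\mu^2\operatorname{Var}\varphi(y)+O(\mu^3)+o(1)\big].$$

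Under $\mathbf Q$ the $y_i$ are still independent and identically distributed. The law of large numbers holds in $L^1$, uniformly in $h$, by Lemma 2.5(b) and compactness. For a path $h\ge a$, the function $\Psi_h(a,\cdot)$ is $1$-Lipschitz and $\mathbf E\Psi_h(a,y)=\ell(h)$. Expanding the tilted mean to first order in $\mu$, and renaming $h+a$ as $h$, we get

$$\begin{aligned}\limsup_N\frac{\mathcal E(W_0)}N\le{}&\alpha V(q^*)-\kappa r_0+\frac\mu2\operatorname{Var}\varphi(y)+C\mu^2\\&+\sup_{h\in\mathcal Q_{A+a},\ h\ge a}\Big[I(h)+\kappa h(0)-\mu\operatorname{Cov}\big(\Psi_h(a,y),\varphi(y)\big)\Big].\end{aligned}$$

Let $h_\mu$ attain the supremum up to $\mu^2$, and let $\mu\to0$ with $\varepsilon$ and $K$ fixed. The path $r^*$ is admissible, so $I(h_\mu)\to S(q^*)$. Hence $h_\mu\to r^*$ by Lemmas 2.7 and 4.2. It follows that $\Psi_{h_\mu}(a,\cdot)\to\varphi$ uniformly. Since paths are nondecreasing and $r^*$ is right-continuous, we also have $\limsup h_\mu(0)\le r_0$. Therefore

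$$\limsup_N\frac{\mathcal E(W_0)}N\le\mathcal P-\frac\mu2\operatorname{Var}\varphi(y)+o(\mu).$$

Now add the inequalities (22), and recall that $\operatorname{Var}\varphi(y)=\int_0^a\gamma$. We obtain

$$\limsup_N\Lambda_N(-\mu)\le\mathcal P-\frac\mu2\Big[\int_0^a\gamma+(\alpha-\varepsilon)\Delta\Big]+3\alpha\varepsilon\mu+o(\mu).$$

The bracket tends to $\tau^2$ as $\varepsilon\to0$. □

**5. Proof of the CLT.** It remains to pass from fixed exponents to exponents tending to zero. The case $K=0$ of the next lemma follows from Chen's theorem [8].

LEMMA 5.1. *Let $X:\mathbb R^n\to\mathbb R$ be Lipschitz, with $X+K|\cdot|^2/2$ convex for some $K>0$. Let $g$ be standard Gaussian. Then*

$$\lambda\longmapsto(1+K\lambda)\,\lambda^{-2}\log\mathbf Ee^{\lambda(X(g)-\mathbf EX(g))},$$

*extended continuously at $0$, is nondecreasing on $(-1/K,\infty)$.*

PROOF. Let $B$ be an $n$-dimensional Brownian motion. For a progressively measurable process $y$ with $\|y\|_2^2=\mathbf E\int_0^1|y_t|^2dt<\infty$, set

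$$\mathcal U(y)=\mathbf EX\Big(B_1+\int_0^1y_t\,dt\Big)+\frac K2\|y\|_2^2 .$$

This functional is convex, because $\int_0^1|y|^2-|\int_0^1y|^2$ is a nonnegative quadratic form. The Boué–Dupuis formula [4] states that

$$\log\mathbf Ee^{\lambda X(g)}=\sup_y\Big[\lambda\mathbf EX\Big(B_1+\int_0^1y_t\,dt\Big)-\frac12\|y\|_2^2\Big].$$

Put $\Lambda=\lambda^{-1}\log\mathbf Ee^{\lambda X(g)}$ and $\vartheta=\lambda/(1+K\lambda)$. The formula becomes

$$\Lambda=\sup_y\Big[\mathcal U(\vartheta y)-\frac\vartheta2\|y\|_2^2\Big]\quad(\vartheta>0),\qquad\Lambda=\inf_y\Big[\mathcal U(y)+\frac{\|y\|_2^2}{2|\vartheta|}\Big]\quad(\vartheta<0).$$

The first expression is a supremum of convex functions of $\vartheta$. The second is a partial infimum of a jointly convex function of $(y,\vartheta)$. Since $\Lambda$ is smooth at $0$, it is convex in $\vartheta$ on its whole domain. So $(\Lambda-\mathbf EX(g))/\vartheta$ is nondecreasing, which is the claim. □

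Let $g=(g_1,\dots,g_M)$, let $g'$ be an independent copy, and for $0<\varepsilon<1$ set

$$F_N^\varepsilon(g)=\mathbf E'F_N\big((1-\varepsilon)^{1/2}g+\varepsilon^{1/2}g'\big),$$

where $\mathbf E'$ averages over $g'$.

LEMMA 5.2. *The function $F_N^\varepsilon+K_\varepsilon|\cdot|^2/2$ is convex, with $K_\varepsilon=L\varepsilon^{-1/2}+4L^2$.*

PROOF. By uniform approximation we may assume that $u$ is smooth, with $|u'|\le L$ and $u''$ bounded. Write $\bar\sigma=N^{-1/2}\sigma$. Let $\rho$ be the Gibbs measure at the mixed patterns, with weights $\rho_\sigma$. The second derivative of $F_N$ in a direction $(y_k)_{k\le M}$ is a Gibbs variance plus

$$\sum_k\sum_\sigma(y_k\cdot\bar\sigma)^2u''(S_k(\sigma))\,\rho_\sigma .$$

Fix $k$ and $\sigma$, and integrate by parts in $g_k'$ along $\bar\sigma$. The derivative of $\rho_\sigma$ in this direction is at most $2L\varepsilon^{1/2}\rho_\sigma$ in absolute value. Hence

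$$\mathbf E'[u''(S_k(\sigma))\rho_\sigma]\ge-\mathbf E'\big[(L\varepsilon^{-1/2}|g_k'\cdot\bar\sigma|+2L^2)\rho_\sigma\big].$$

The same integration by parts gives

$$\mathbf E'\rho\big((g'_k\cdot\bar\sigma)^2\big)\le1+2L\varepsilon^{1/2}\,\mathbf E'\rho(|g'_k\cdot\bar\sigma|),$$

so that $\mathbf E'\rho(|g'_k\cdot\bar\sigma|)\le1+2L\varepsilon^{1/2}$. Since $(y_k\cdot\bar\sigma)^2\le|y_k|^2$, the second derivative of $F_N^\varepsilon$ is at least $-K_\varepsilon\sum_k|y_k|^2$. □

PROOF OF THEOREM 2.2. Let $\mathcal T_N(\lambda)=(N\lambda^2)^{-1}\log\mathbf Ee^{\lambda(F_N-\mathbf EF_N)}$, and define $\mathcal T_N^\varepsilon$ in the same way from $F_N^\varepsilon$. Jensen's inequality and Gaussian concentration in $g'$ give

$$\mathcal T_N^\varepsilon\le\mathcal T_N\le\mathcal T_N^\varepsilon+\varepsilon\alpha L^2/2 . \tag{28}$$

By Proposition 2.1, (18) and Proposition 4.4,

$$\limsup_{\mu\to0}\limsup_N\mathcal T_N(\mu)\le\frac{\tau^2}2\le\liminf_{\mu\to0}\liminf_N\mathcal T_N(-\mu). \tag{29}$$

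If $|\lambda_N|\le\mu<1/K_\varepsilon$, Lemmas 5.1 and 5.2 give

$$(1-K_\varepsilon\mu)\mathcal T_N^\varepsilon(-\mu)\le(1+K_\varepsilon\lambda_N)\mathcal T^\varepsilon_N(\lambda_N)\le(1+K_\varepsilon\mu)\mathcal T_N^\varepsilon(\mu).$$

Let $N\to\infty$, then $\mu\to0$, then $\varepsilon\to0$. By (28) and (29), $\mathcal T_N(\lambda_N)\to\tau^2/2$, which is (1).

The choice $\lambda_N=tN^{-1/2}$ gives convergence of the moment generating functions on $\mathbb R$, and hence the rest of part 1. In particular, $\tau^2$ does not depend on the minimizer $q^*$. The choice $\lambda_N=t\,t_N/N$ and the Gärtner–Ellis theorem give part 3.

For part 2, Lemma 2.5(d) shows that $\Gamma$ is convex on $[0,q_0]$ and $\gamma$ is convex on $[0,r_0]$. Thus $\phi$ is convex on $[0,q_0]$, with

$$\phi(0)=\alpha\,\partial_x\Phi_{q^*}(0,0)^2,\qquad\phi(q_0)=0 .$$

If $\phi(y)<0$ for some $y<q_0$, convexity would make $\phi$ negative on $[y,q_0)$, contrary to (17). So $\phi\ge0$ on $[0,q_0]$. If $\phi(0)=0$, convexity forces $\phi=0$ there, and $\tau^2=0$ by (16). If $\phi(0)>0$, then $q_0>0$ and $\tau^2>0$.

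Finally, $\partial_x\Phi_{q^*}(0,0)=\mathbf Eu'(X_1)$, and the law of $X_1$ is equivalent to Lebesgue measure. This quantity is therefore nonzero when $u$ is monotone and nonconstant. It vanishes by symmetry when $u$ is even. □

## REFERENCES

[1] ABBE, E., LI, S. and SLY, A. (2021). Proof of the contiguity conjecture and lognormal limit for the symmetric perceptron. In *Proc. 62nd IEEE Symposium on Foundations of Computer Science*.

[2] ARONOW, P. M. and LOPATTO, P. (2026). Quantitative Parisi formulas and fluctuations in the Sherrington–Kirkpatrick model. arXiv:2609.09103.

[3] AUFFINGER, A. and CHEN, W.-K. (2015). The Parisi formula has a unique minimizer. *Comm. Math. Phys.* **335** 1429–1444.

[4] BOUÉ, M. and DUPUIS, P. (1998). A variational representation for certain functionals of Brownian motion. *Ann. Probab.* **26** 1641–1659.

[5] CHEN, H.-B., GUIONNET, A., KO, J., LACROIX-A-CHEZ-TOINE, B. and MOURRAT, J.-C. (2026). One-sided large deviations for the ground-state energy of spin glasses. arXiv:2603.06368.

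[6] CHEN, H.-B., ISSA, V. and MOURRAT, J.-C. (2026). Free energy of non-convex multi-species spin glasses with centered Ising spins. arXiv:2606.16636.

[7] CHEN, H.-B. and MOURRAT, J.-C. (2026). On Hamilton–Jacobi equations and perceptron models. arXiv:2611.20870.

[8] CHEN, W.-K. (2023). A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses. arXiv:2311.08351.

[9] CHEN, W.-K., DEY, P. and PANCHENKO, D. (2017). Fluctuations of the free energy in the mixed $p$-spin models with external field. *Probab. Theory Related Fields* **168** 41–53.

[10] CHEN, W.-K. and PANCHENKO, D. (2013). An approach to chaos in some mixed $p$-spin models. *Probab. Theory Related Fields* **157** 389–404.

[11] CHOO, H. and LEE, J. O. (2026). Free energy and fluctuations of generalized bipartite Sherrington–Kirkpatrick models and generalized Hopfield models. arXiv:2610.29055.

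[12] COMETS, F. and NEVEU, J. (1995). The Sherrington–Kirkpatrick model of spin glasses and stochastic calculus: the high temperature case. *Comm. Math. Phys.* **166** 549–564.

[13] DU, H., GONG, S., HUANG, B. and LI, Z. (2026). Free energy fluctuations of symmetric perceptron models up to and including criticality. arXiv:2610.31736.

[14] GUERRA, F. and TONINELLI, F. L. (2002). Central limit theorem for fluctuations in the high temperature region of the Sherrington–Kirkpatrick spin glass model. *J. Math. Phys.* **43** 6224–6237.

[15] JAGANNATH, A. and TOBASCO, I. (2016). A dynamic programming approach to the Parisi functional. *Proc. Amer. Math. Soc.* **144** 3135–3150.

[16] LIONS, J.-L. and MALGRANGE, B. (1960). Sur l'unicité rétrograde dans les problèmes mixtes paraboliques. *Math. Scand.* **8** 277–286.

[17] MOURRAT, J.-C. (2021). Nonconvex interactions in mean-field spin glass models. *Probab. Math. Phys.* **2** 281–339.

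[18] OPENAI (2026). The free energy of the Ising random perceptron. Preprint, September 24, 2026, github.com/openai/math.

[19] PANCHENKO, D. (2005). A question about the Parisi functional. *Electron. Comm. Probab.* **10** 155–166.

[20] PANCHENKO, D. (2013). *The Sherrington–Kirkpatrick Model*. Springer, New York.

[21] SCHERTZER, A. (2026). The order of free energy fluctuations in the critical Sherrington–Kirkpatrick model revisited. arXiv:2606.21360.

[22] TALAGRAND, M. (2003). *Spin Glasses: A Challenge for Mathematicians*. Springer, Berlin.

[23] TALAGRAND, M. (2007). Large deviations, Guerra's and A.S.S. schemes, and the Parisi hypothesis. *J. Stat. Phys.* **126** 837–894.

[24] TINDEL, S. (2005). On the stochastic calculus method for spins systems. *Ann. Probab.* **33** 561–581. arXiv:math/0503652.
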